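# Minimax thresholds for variable selection via quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a coordinate of an $s$-sparse optimal $k$-means codebook must be for the corresponding variable to be selected from $n$ observations in $[-1,1]^d$. The optimal code points are assumed to have bounded norm, and the excess distortion to satisfy a quadratic growth condition. Upper bounds are proved for every $k$. Lower bounds are proved for $k=2$, when $s$ and the growth constant are large enough. For $s^3\le d$ and $s\log d\le n$, the threshold for selection without false positives is of order $(s\log d/n)^{1/2}$. If the irrelevant variables are independent noise and the code points are sufficiently separated, it becomes $(\log d/n)^{1/2}+(s\log d/n)^{3/4}$. If all relevant variables are assumed to be large and $s^2\log d\le n$, the threshold for exact recovery is $((s+\log d)/n)^{1/2}$, up to a factor $\sqrt{\log s}$.

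## 1 Introduction

Consider a probability distribution $P$ on $[-1,1]^d$ and an integer $k\ge2$. A codebook $\mathbf c=(c_1,\dots,c_k)$ summarizes $P$ by sending each point to its nearest code point, at the cost
$$R(\mathbf c)=P\min_j\|x-c_j\|^2 .$$
If the $p$-th coordinates of all the optimal code points vanish, then the $p$-th variable plays no part in the optimal quantizer. Variable selection is the task of finding the other variables, at most $s$ in number, from a sample of size $n$.

Sun, Wang and Fang [14] added a group Lasso penalty to the $k$-means criterion and proved selection consistency under independence assumptions on the coordinates. Levrard [10] removed these assumptions and obtained oracle inequalities modeled on those of sparse regression. His selection result, Theorem 3.3 of [10], is for fixed $d$, and the case of a growing dimension is left open there. The selection results of Raymaekers and Zamar [13] for an $\ell_0$ penalty are also for fixed $d$. Minimax bounds are available for sparse Gaussian mixtures [1, 16], but we know of none for the support of an optimal codebook outside parametric models.

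Regression suggests an answer. With a well-conditioned Gaussian design, the support can be recovered once its coefficients exceed a multiple of $\sqrt{\log d/n}$ [17]. A single coefficient can be located to within $n^{-1/2}+s\log d/n$ [5]. Both quantities can be much smaller than the Euclidean estimation error $\sqrt{s\log d/n}$. The selection proof in [10] controls each variable through the Euclidean error, so one might expect that it can be improved considerably.

We show that this loss is unavoidable, and we measure how much of it is recovered by assuming independence. For code points of bounded norm, under quadratic growth of the excess distortion, the thresholds are as follows.

| Problem | Threshold | Range |
|---|---|---|
| Select every large variable and no irrelevant one | $(s\log d/n)^{1/2}$ | $s^3\le d$, $s\log d\le n$ |
| Same, with independent irrelevant variables and separated code points | $(\log d/n)^{1/2}+(s\log d/n)^{3/4}$ | $s^3\le d$, $s\log d\le n$ |
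| Recover the support when every relevant variable is large | $((s+\log d)/n)^{1/2}$, up to $\sqrt{\log s}$ | $s^2\log d\le n$ |

The lower bounds are for $k=2$, with $s$ and the growth constant large enough, and they apply to all procedures. The upper bounds hold for every $k$ and need no margin condition. They are attained by procedures which use the parameters of the class and are not computationally efficient.

The reason for the difference with regression is geometric. Many small coordinates together tilt the boundary between two cells by an angle comparable to their Euclidean norm. The mass that changes cell can then move one other coordinate of the centroids by the same amount, even if the tilt is statistically invisible. We hide the tilt with two classical devices: sparse mixtures, as in [3], and priors with matching moments, as in [6, 9]. The exponent $3/4$ has the same origin as in Bahadur's remainder for quantiles [2], but here it appears as a minimax rate.

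Section 2 gives the notation and the assumptions, and explains why the growth condition of [10] must be truncated in high dimension. The theorems are stated in Section 3 and proved in Section 4. Two auxiliary proofs are deferred to the Appendix.

## 2 Notation

Throughout, $n,d\ge2$, $1\le s\le d$, and $X_1,\dots,X_n$ is an i.i.d. sample from a distribution $P$ on $C=[-1,1]^d$. We set
$$\lambda=\sqrt{\frac{\log d}{n}},\qquad \delta=\sqrt{\frac{s\log d}{n}}.$$
For a codebook $\mathbf c$, let $\gamma(\mathbf c,x)=\min_j\|x-c_j\|^2$, let $\mathbf c^{(p)}=(c_1^{(p)},\dots,c_k^{(p)})$, and let $S(\mathbf c)=\{p:\mathbf c^{(p)}\ne0\}$. The Voronoi partition is denoted by $W_1(\mathbf c),\dots,W_k(\mathbf c)$, with ties going to the smallest index.

We write $\mathbf c^*$ for an optimal codebook, $S^*=S(\mathbf c^*)$, $\pi_j=P(W_j(\mathbf c^*))$ and $\ell(\mathbf c)=R(\mathbf c)-R(\mathbf c^*)$. Distances between codebooks are Euclidean and minimized over relabelings. When $\mathbf c$ and $\mathbf c^*$ appear together, $\mathbf c^*$ is given a labeling closest to $\mathbf c$. An optimal codebook satisfies the centroid condition
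$$P(x\mathbb 1_{W_j(\mathbf c^*)})=\pi_jc_j^*,$$
and its cell boundaries have no mass when its code points are distinct [8, Section 4].

The fast rates of [10] rest on the inequality $\min_{\mathbf c^*}\|\mathbf c-\mathbf c^*\|^2\le\kappa_0\,\ell(\mathbf c)$ for all $\mathbf c\in C^k$. Corollary 3.2 there assumes $\kappa_0=O(1)$. On the cube $C$, this assumption is incompatible with sparsity.

**Proposition 2.1.** *If all optimal codebooks are supported in one set of $s$ variables, then $\kappa_0\ge(d-s)/s$.*

The obstruction comes from code points placed very far away. We therefore truncate the inequality at the scale of the optimal codebook. Fix $\kappa,\tau\ge1$.

**Assumption 1 (Sparsity and growth).** *There is an optimal codebook with $|S^*|\le s$ and $\max_j\|c_j^*\|\le\tau$, such that*
$$\|\mathbf c-\mathbf c^*\|^2\wedge\tau^2\le\kappa\,\ell(\mathbf c)\qquad\text{for all }\mathbf c\in(\mathbb R^d)^k .$$

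In particular, $\mathbf c^*$ is unique up to relabeling.

**Assumption 2 (Independent noise).** *For each $p\notin S^*$, the $p$-th variable is independent of the vector of all the other variables.*

Let $\mathcal P$ be the class of distributions satisfying Assumption 1, and $\mathcal P_{\rm ind}$ the class satisfying both assumptions. The next proposition takes the place of the margin condition of [10].

**Proposition 2.2.** *Let $\mathbf c^*$ be optimal, with $B=\min_{i\ne j}\|c_i^*-c_j^*\|>0$. For every codebook $\mathbf c$,*
$$P\Big(\bigcup_{i\ne j}W_i(\mathbf c^*)\cap W_j(\mathbf c)\Big)\le\frac{8k^{3/2}}{B}\,\|\mathbf c-\mathbf c^*\|.$$
*Under Assumption 1, $B\ge\tau/\sqrt\kappa$ and $\min_j\pi_j\ge1/\kappa$. In particular, $k\le\kappa$.*

The proof applies Hartigan's transfer inequality [15] to a set of points. The fact that optimality limits the mass near the boundaries was observed in [11, Proposition 4]. Corollary 3 of [11] bounds the misassigned mass under a margin condition.

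A selector is a subset $\hat S\subset\{1,\dots,d\}$ computed from the sample. For $\beta>0$, let $S_\beta=\{p:\|\mathbf c^{*,(p)}\|\ge\beta\}$. We attach two thresholds to a class $\mathcal Q$.

- $\beta_{\rm sel}(\mathcal Q)$ is the infimum of the $\beta$ for which some selector has $\mathbb P(S_\beta\subset\hat S\subset S^*)\ge3/4$ for all $P\in\mathcal Q$.
- $\beta_{\rm ex}(\mathcal Q)$ is the infimum of the $\beta$ for which some selector has $\mathbb P(\hat S=S^*)\ge3/4$ for all $P\in\mathcal Q$ such that $S_\beta=S^*$.

The first is a family-wise separation rate in the spirit of [7], and it allows small relevant variables to be present. The second rules them out. Clearly $\beta_{\rm ex}\le\beta_{\rm sel}$.

The letter $K$ denotes a positive constant depending only on $\kappa$, and $L$ a positive absolute constant. Both may change from line to line.

## 3 Results

All the lower bounds are stated under the conditions
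$$k=2,\qquad \kappa\ge\kappa_*,\qquad 4\tau^2\le s,\qquad s\log d\le n,\tag{LB}$$
where $\kappa_*$ is an absolute constant.

### 3.1 Selection without false positives

**Theorem 3.1.** *If $\tau^2\le s$, then*
$$\beta_{\rm sel}(\mathcal P)\le\frac K\tau\sqrt{\frac{s\log d}{n}}.$$
*If (LB) holds and $s^3\le d$, then*
$$\beta_{\rm sel}(\mathcal P)\ge\frac1{L\tau}\sqrt{\frac{s\log d}{n}}.$$

For fixed $\tau$, the whole codebook can be estimated with Euclidean error $K\delta$ (Proposition 4.1). Thresholding such an estimate is therefore optimal up to constants. The proof of the lower bound shows that deciding on one variable named in advance is already this hard. In the range of the theorem, the threshold is of order $\lambda$ only when $\tau^2$ is of order $s$.

### 3.2 Selection with independent irrelevant variables

**Theorem 3.2.** *If $\tau\ge16\kappa^4$ and $s\log d\le n$, then*
$$\beta_{\rm sel}(\mathcal P_{\rm ind})\le K\left[\sqrt{\frac{\log d}{n}}+\Big(\frac{s\log d}{n}\Big)^{3/4}\right].$$
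*If (LB) holds and $s^3\le d$, then*
$$\beta_{\rm sel}(\mathcal P_{\rm ind})\ge\frac1L\left[\sqrt{\frac{\log d}{n}}+\frac1{\tau^2}\Big(\frac{s\log d}{n}\Big)^{3/4}\right].$$

By Proposition 2.2, the condition on $\tau$ makes the separation of the code points large compared with the range of a single variable. The two bounds match for each fixed $\tau\ge16\kappa^4$. The threshold is then of order $\lambda$ if and only if $s^3\log d=O(n)$.

A procedure which does not rely on Assumption 2 cannot obtain this gain, even when the assumption happens to hold.

**Corollary 3.1.** *Assume (LB) and $s^3\le d$. Let $\hat S$ satisfy $\mathbb P(\hat S\subset S^*)\ge3/4$ for all $P\in\mathcal P$. Then there are $P\in\mathcal P_{\rm ind}$ and a variable $p$ such that $\|\mathbf c^{*,(p)}\|\ge\delta/(L\tau^2)$ and $\mathbb P(p\notin\hat S)\ge5/12$.*

### 3.3 Exact recovery of the support

The previous lower bounds use many relevant variables that are too small to be found. If such variables are ruled out, $s$ and $\log d$ are no longer multiplied, but the dependence on $s$ remains.

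**Theorem 3.3.** *Let $s_\tau=s/\tau^2$. Then*
$$\beta_{\rm ex}(\mathcal P)\le K\sqrt{\frac{s_\tau+\log d}{n}}.$$
*If (LB) holds and $s^2\log d\le n$, then*
$$\beta_{\rm ex}(\mathcal P)\ge\frac1L\sqrt{\frac{s_\tau/\log s_\tau+\log d}{n}}.$$

The two bounds match when $s_\tau=O(\log d)$. Otherwise they differ by at most a factor of order $\sqrt{\log s_\tau}$, which we have not removed.

### 3.4 The hard distributions

The lower bounds do not come from directions of large variance. For $\tau=1$, every distribution used in their proofs satisfies $P(xx^t)\preceq2I$.

They are also compatible with the margin condition of [10]. That condition bounds the mass of the $t$-neighborhood of the optimal boundaries by a specified multiple of $t$, for all $t$ below some positive radius.

**Proposition 3.1.** *The lower bounds above remain valid if the classes are restricted to distributions giving no mass to some neighborhood of the optimal cell boundaries.*

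This neighborhood depends on the distribution. Classes with a prescribed margin radius are not studied here.

## 4 Proofs

### 4.1 Proof of Proposition 2.1

Take $c_1=\dots=c_{k-1}=0$. Let $c_k$ equal $0$ on the given $s$ variables and $1$ on the others. Then $\|\mathbf c-\mathbf c^*\|^2\ge d-s$ for every optimal $\mathbf c^*$. On the other hand, the centroid condition gives
$$\ell(\mathbf c)\le P\|x\|^2-R(\mathbf c^*)=\sum_j\pi_j\|c_j^*\|^2\le s.\qquad\square$$

### 4.2 Proof of Proposition 2.2

Write $\Delta_j=c_j-c_j^*$. Fix $i\neq j$ such that $E=W_i(\mathbf c^*)\cap W_j(\mathbf c)$ has mass $m>0$. Let $z$ be the barycenter of $P$ on $E$, and let $D_l=\|z-c_l^*\|$.

Closed Voronoi cells are convex, so $D_i\le D_j$ and $\|z-c_j\|\le\|z-c_i\|$. By the triangle inequality,
$$D_j\ge B/2,\qquad D_j-D_i\le\|\Delta_i\|+\|\Delta_j\|.$$
Transfer $E$ from the $i$-th optimal cell to the $j$-th, and move $c_j^*$ to the centroid of the enlarged cell. The distortion changes by
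$$\frac{m\pi_j}{\pi_j+m}D_j^2-mD_i^2,$$
which is nonnegative by optimality. Since $\pi_j+m\le1$, we get $D_i\le\sqrt{1-m}\,D_j\le(1-m/2)D_j$. Hence
$$mB/4\le D_j-D_i\le\|\Delta_i\|+\|\Delta_j\|.$$
Summing over $i\ne j$ proves the first claim.

Now suppose Assumption 1 holds. Send $c_i^*$ far away and assign its cell to $c_j^*$. This gives $\tau^2/\kappa\le\pi_i\|c_i^*-c_j^*\|^2$, so $B\ge\tau/\sqrt\kappa$. Moving $c_j^*$ by a small vector $\Delta$ costs at most $\pi_j\|\Delta\|^2$, so $\pi_j\ge1/\kappa$. $\square$

### 4.3 Proof of the upper bounds in Theorems 3.1 and 3.3

Split the sample into two parts, each of size at least $n/3$, with empirical distributions $P_n$ and $P_n'$. For $\beta\ge0$, define the compact set
$$\mathcal C_\beta=\big\{\mathbf c\in C^k:\ |S(\mathbf c)|\le s,\ \max_j\|c_j\|\le\tau,\ \|\mathbf c^{(p)}\|\ge\beta\text{ for all }p\in S(\mathbf c)\big\}.$$
Let $\hat{\mathbf c}$ minimize $P_n\gamma(\mathbf c,\cdot)$ over $\mathcal C_\beta$. The following localization bound is proved in Section 5.1.

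**Proposition 4.1.** *There is a constant $K_1$, depending only on $\kappa$, such that for $P\in\mathcal P$ we have $\mathbb P(\|\hat{\mathbf c}-\mathbf c^*\|\le r_0)\ge7/8$ in each of the following cases:*

*(a) $\beta=0$ and $r_0=K_1\delta$;*

*(b) $\beta\ge K_1\lambda$, $S_\beta=S^*$ and $r_0=K_1\sqrt{s/n}$.*

Put
$$M_p(\mathbf c)=\max_j\big|P\big(x^{(p)}\mathbb 1_{W_j(\mathbf c)}\big)\big|,$$
and define $\hat M_p(\mathbf c)$ in the same way with $P_n'$. The centroid condition and Proposition 2.2 give
$$\kappa^{-3/2}\|\mathbf c^{*,(p)}\|\le M_p(\mathbf c^*)\le\|\mathbf c^{*,(p)}\|,\qquad |M_p(\mathbf c)-M_p(\mathbf c^*)|\le\frac{8\kappa^2}{\tau}\|\mathbf c-\mathbf c^*\|.\tag{1}$$
Condition on $\hat{\mathbf c}$. Hoeffding's inequality and a union bound give $\max_p|\hat M_p(\hat{\mathbf c})-M_p(\hat{\mathbf c})|\le K\lambda$ with probability at least $7/8$. Thus, with probability at least $3/4$,
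$$\max_p|\hat M_p(\hat{\mathbf c})-M_p(\mathbf c^*)|\le t:=K(\lambda+r_0/\tau).$$
On this event, the selector $\hat S=\{p:\hat M_p(\hat{\mathbf c})>t\}$ is contained in $S^*$, and it contains every $p$ with $\|\mathbf c^{*,(p)}\|>2\kappa^{3/2}t$.

Case (a) gives the bound of Theorem 3.1, since $\lambda\le\delta/\tau$ there. Case (b) gives the bound of Theorem 3.3. $\square$

### 4.4 Proof of the upper bound in Theorem 3.2

Take $\hat{\mathbf c}$ and $r_0$ as in case (a), and let
$$\mathcal D=\{\mathbf c:|S(\mathbf c)|\le s,\ \|\mathbf c-\mathbf c^*\|\le4r_0\}.$$
We first show that, with probability at least $7/8$,
$$\max_p\sup_{\mathbf c\in\mathcal D}|\hat M_p(\mathbf c)-M_p(\mathbf c)|\le t:=K(\lambda+\delta^{3/2}).\tag{2}$$

The functions $x^{(p)}\mathbb 1_{W_j(\mathbf c^*)}$ contribute $K\lambda$, by Hoeffding's inequality. It remains to treat the functions
$$F=x^{(p)}\big(\mathbb 1_{W_j(\mathbf c)}-\mathbb 1_{W_j(\mathbf c^*)}\big),\qquad p\le d,\ j\le k,\ \mathbf c\in\mathcal D.$$
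They are bounded by $1$, and $PF^2\le K\delta$ by Proposition 2.2. Each cell is an intersection of $k-1$ half-spaces depending on the same $s$ variables. By Sauer's lemma, these functions have at most $N=Kd^{s+1}(n+1)^{k(s+1)}$ distinct restrictions to the sample. Put $V=\log(2N)\le Ks\log(dn)$.

Let $\mathcal R$ be the expected supremum of their absolute Rademacher averages. The maximal inequality for finite classes, symmetrization and contraction [4] give
$$\mathcal R^2\le\frac{LV}{n}\,\mathbb E\sup_FP_n'F^2\le\frac{LV}{n}(K\delta+8\mathcal R).$$
Therefore $\mathbb E\sup_F|(P_n'-P)F|\le K(\sqrt{\delta V/n}+V/n)$.

If $n\le d^8$, then $V/n\le K\delta^2$, and this bound is at most $K\delta^{3/2}$ because $\delta\le1$. If $n>d^8$, then $V\le Kn^{1/8}\log n$ and $\delta\le n^{-3/8}$, so the bound is at most $K/\sqrt n$. Markov's inequality now yields (2).

The selector scans the partitions close to the estimated one. It selects $p$ if at least one of the following holds:

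- $\|\hat{\mathbf c}^{(p)}\|>r_0$;
- $\hat M_p(\mathbf c)>t$ for some $\mathbf c$ with $|S(\mathbf c)|\le s$, $\mathbf c^{(p)}=0$ and $\|\mathbf c-\hat{\mathbf c}\|\le3r_0$.

Work on the event where (2) holds and $\|\hat{\mathbf c}-\mathbf c^*\|\le r_0$. It has probability at least $3/4$, and on it every scanned codebook belongs to $\mathcal D$.

Let $p\notin S^*$. The first condition fails. The $p$-th variable has mean $\sum_j\pi_jc_j^{*,(p)}=0$, and the cells of a codebook scanned for $p$ do not involve it. Assumption 2 gives $M_p(\mathbf c)=0$, so the second condition fails as well.

Let $p\in S^*$. If $\|\mathbf c^{*,(p)}\|>2r_0$, the first condition holds. Otherwise, the codebook $\mathbf c$ obtained from $\mathbf c^*$ by setting $\mathbf c^{(p)}=0$ is scanned. By (1) and $\tau\ge16\kappa^4$,
$$M_p(\mathbf c)\ge\Big(\kappa^{-3/2}-\frac{8\kappa^2}\tau\Big)\|\mathbf c^{*,(p)}\|\ge\tfrac12\kappa^{-3/2}\|\mathbf c^{*,(p)}\|.$$
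Hence $p$ is selected whenever $\|\mathbf c^{*,(p)}\|>4\kappa^{3/2}t$. $\square$

### 4.5 Distributions used in the lower bounds

From now on $k=2$. For $q\in(0,1/10]$, let $f$ be the probability density equal to $q$ on $[-1/2,1/2]$ and to $1-q$ on the rest of $[-1,1]$. Put
$$\sigma(t)=\operatorname{sign}(t)\mathbb 1_{|t|>1/2},\qquad \mu_0=\int|t|f(t)\,dt=\frac34-\frac q2,\qquad v_0=(\mu_0,0,\dots,0).$$

Let $U$ be a random vector with coordinates in $[-1,1]$. The pair $(T,U)$ is called *admissible* if:

- $T$ has density $f$, and $(T,U)$ has the same law as $(-T,-U)$;
- all the conditional laws of $U$ given $T=t$ are bounded above by one measure $\mathcal N$, which has mass at most $30$ and satisfies $\int\langle e,u\rangle^2\,\mathcal N(du)\le30\|e\|^2$ for every $e$.

Admissibility is preserved by deleting coordinates of $U$ and by appending zeros. For $X=(T,\rho U)$, define
$$\Gamma(w)=\mathbb E[X\operatorname{sign}\langle w,X\rangle].$$
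We denote the blocks of a vector by subscripts, as in $w=(w_T,w_U)$. The next lemma is proved in Section 5.2.

**Lemma 4.1.** *There are absolute constants $q,\eta\in(0,1/10]$, $\rho_0\in(0,\eta]$ and $\kappa_1$ such that the following statements hold for every admissible pair and every $\rho\in(0,\rho_0]$.*

*(i) The law of $X$ has an optimal codebook $\mathbf c^*=(v,-v)$ with $\|v-v_0\|\le\eta$. Moreover, $\|\mathbf c-\mathbf c^*\|^2\wedge1\le\kappa_1\ell(\mathbf c)$ for every $\mathbf c$.*

*(ii) If $\|w-v_0\|\le\eta$, then $\|v-w\|\le4\|\Gamma(w)-w\|$.*

*(iii) Split $U=(U',U'')$. Let $v'$ be the vector given by (i) for $(T,\rho U')$, padded with zeros, and let $g=\rho\,\mathbb E[U''\operatorname{sign}\langle v',X\rangle]$. Then*
$$\|g\|\le\|v_{U''}\|\le\|v-v'\|\le4\|g\|.$$

These constants are now fixed. Let $b=\lfloor\tau^2\rfloor\ge\tau^2/2$. We use two embeddings into $C$, both completed with zero coordinates.

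**(I)** Take $\rho=\rho_0$ and repeat every coordinate of $X$ exactly $b$ times. The entries of $v$ are repeated in the same way.

**(II)** Take $\rho=\rho_0/\sqrt b$ and form $(T,\dots,T,\rho_0U)$, with $b$ copies of $T$. The entry $v_T$ is repeated, and $v_U$ is multiplied by $\sqrt b$.

After padding $X$ with zeros, each embedding is $\sqrt b$ times an orthogonal map. Since $\|v\|\le1$, the image satisfies Assumption 1 for every $\kappa\ge\kappa_*:=2\kappa_1$, provided that $|S^*|\le s$.

All the lower bounds use the following form of Le Cam's argument. Suppose two priors produce sample laws at total variation distance at most $1/3$. Then an event with probability at most $1/4$ under the first has probability at most $7/12<3/4$ under the second.

We also record an identity. Let $h$ be odd and supported in $[-1/2,1/2]$, with $\int_0^{1/2}h=0$, and let $H(y)=\int_0^yh$. Then
$$\int h(t)\operatorname{sign}(t+y)f(t)\,dt=-2qH(|y|).\tag{3}$$
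Indeed, the region $|t|<|y|$ contributes zero because $h$ is odd, and the remainder is $2q\int_{|y|}^\infty h$.

### 4.6 Proof of the lower bounds in Theorems 3.1 and 3.2, and of Corollary 3.1

Let $r,D\ge1$ be integers. Define $\varepsilon,\nu>0$ by
$$4n\varepsilon^2=\log\Big(1+\frac D{4r}\Big),\qquad \nu=\varepsilon\sqrt r .$$
Below we always have $r\le s$ and $D\le d$, so (LB) gives $\nu\le1/2$.

Take $U=(Y,Z)$, with $Y\in\{\pm1\}$ and $Z\in\{\pm1\}^{rD}$. Divide the indices of $Z$ into $r$ groups of size $D$. The set $J$ is either empty or contains exactly one index from each group. Under $P_J$, conditionally on $(T,Y)$, the $Z_i$ are independent signs with means $\mu\mathbb 1_{i\in J}$. We consider two models.

**Model A.** Here $\mathbb E[Y\mid T]=h(T)$, with $h(t)=\operatorname{sign}(t)(1-4|t|)\mathbb 1_{|t|\le1/2}$, and $\mu=\varepsilon\sigma(T)$.

**Model B.** Here $Y$ is a uniform sign independent of $T$, and $\mu=\varepsilon\sigma(T)+\varepsilon\nu^{-1/2}Y\mathbb 1_{|T|\le\nu}$.

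Both models are symmetric and satisfy $r\mu^2\le1$ and $\mathbb E\mu^2\le2\varepsilon^2$. Given $T$, the law of $U$ is a convex combination of ten product laws, indexed by the possible values of $(Y,\mu)$. Each has covariance at most $I$ and a mean of squared norm at most $2$. Taking their sum as $\mathcal N$ shows that the pair is admissible.

**The set $J$ cannot be detected.** The density of $P_J$ with respect to $P_\emptyset$ is $\Lambda_J=\prod_{i\in J}(1+\mu Z_i)$. Since $r\mu^2\le1$,
$$\mathbb E_\emptyset\Lambda_J\Lambda_{J'}=\mathbb E(1+\mu^2)^{|J\cap J'|}\le1+2|J\cap J'|\,\mathbb E\mu^2\le e^{4\varepsilon^2|J\cap J'|}.$$
Let $\bar P$ be the average of $P_J^{\otimes n}$ over all nonempty $J$. Then
$$1+\chi^2(\bar P,P_\emptyset^{\otimes n})\le\Big(1+\frac{e^{4n\varepsilon^2}-1}{D}\Big)^r\le e^{1/4}.$$
The total variation distance is therefore at most $\frac12(e^{1/4}-1)^{1/2}<1/3$.

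**The boundary is tilted.** Under $P_\emptyset$ we have $\Gamma(v_0)=v_0$ in both models. Lemma 4.1(ii) gives $v=v_0$, so $T$ is the only relevant variable.

Now let $J\ne\emptyset$, and let $v'$ be the optimal vector for $(T,\rho Z)$. The law is invariant under sign changes of the $Z_i$ with $i\notin J$, and under permutations of $J$. By uniqueness, both $v_Z$ and $v_Z'$ are multiples of $\mathbf 1_J$. Write $v_Z'=\zeta\mathbf 1_J/\sqrt r$.

We have $\mathbb E[Z\operatorname{sign}T]=(1-q)\varepsilon\mathbf 1_J$. Lemma 4.1(iii), applied to $(T,Z)$ with $U''=Z$, gives
$$\rho\nu/2\le|\zeta|\le4\rho\nu.\tag{4}$$
Put $G=r^{-1/2}\sum_{i\in J}Z_i$ and $\omega=\rho\zeta/v_T'$. Then $\langle v',X\rangle=v_T'(T+\omega G)$. Since $1/2\le v_T'\le1$ and $\rho\le1/10$,
$$\rho^2\nu/2\le|\omega|\le2\rho|\zeta|\le\nu/4.\tag{5}$$

**The tilt makes $Y$ relevant.** We estimate $g=\rho\,\mathbb E[Y\operatorname{sign}(T+\omega G)]$.

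In Model A, $H(y)=(y-2y^2)_+$, and $Z$ is uniform when $|T|\le1/2$. Write $\mathbb E_x$ for the expectation when the $Z_i$, $i\in J$, are independent signs with mean $x$. By (3),
$$|g|=2\rho q\,\mathbb E_0H(|\omega G|).$$
We have $\mathbb E_0G^2=1$ and $\mathbb E_0G^4\le3$, so $3^{-1/2}\le\mathbb E_0|G|\le1$. As $|\omega|\le1/8$, it follows that
$$\rho q|\omega|/2\le|g|\le2\rho q|\omega|.\tag{6}$$

In Model B, only the region $|T|\le\nu$ contributes to $g$. Let $\psi$ be the projection of $\mathbb R$ onto $[-\nu,\nu]$, and let $\phi(x)=\mathbb E_x\psi(\omega G)$, an odd function. Since $\int_{-\nu}^\nu\operatorname{sign}(t+y)\,dt=2\psi(y)$, we get $g=2\rho q\,\phi(\varepsilon/\sqrt\nu)$. With $G_i=G-Z_i/\sqrt r$,
$$\phi'(x)=\frac12\sum_{i\in J}\mathbb E_x\Big[\psi\Big(\omega G_i+\frac\omega{\sqrt r}\Big)-\psi\Big(\omega G_i-\frac\omega{\sqrt r}\Big)\Big].$$
Each bracket lies between $0$ and $2\omega/\sqrt r$. By (5), it equals $2\omega/\sqrt r$ when $|G_i|\le3$. For $0\le x\le\varepsilon/\sqrt\nu$ we have $\mathbb E_xG_i^2\le1+rx^2\le2$, so this happens with probability at least $7/9$. Integrating in $x$ gives
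$$\rho q|\omega|\sqrt\nu\le|g|\le2\rho q|\omega|\sqrt\nu.\tag{7}$$

Apply Lemma 4.1(iii) with $U''=Y$. By (5), (6) and (7),
$$|v_Y|\ge q\rho^3\nu/4\ \text{ in Model A},\qquad |v_Y|\ge q\rho^3\nu^{3/2}/2\ \text{ in Model B}.\tag{8}$$
In both models, $\|v-v'\|\le4|g|\le16q\rho^2|\zeta|<|\zeta|$, so $v_Z\ne0$. The relevant variables under $P_J$ are thus exactly $T$, $Y$ and the $Z_i$ with $i\in J$. Assumption 2 holds for $P_J$ in both models, and for $P_\emptyset$ in Model B. It is preserved by embedding (II).

**Conclusion.** First take Model A with $Y$ deleted, $r=1$, $D=d-b$, and embedding (II). By (4), all relevant entries have absolute value at least $\rho_0\varepsilon/2\ge\lambda/L$. Apply Le Cam's argument to the event that some $Z_i$ is selected. Under (LB) alone, this gives
$$\beta_{\rm ex}(\mathcal P_{\rm ind})\ge\lambda/L.\tag{9}$$

Now assume $s^3\le d$ and take $D=\lfloor d/s\rfloor$. For $r\le s$ we have $D/r\ge d^{1/3}/2$, hence $\varepsilon\ge\lambda/L$. In each case below, the embedded distribution uses at most $sD\le d$ coordinates and has at most $s$ relevant variables. We apply Le Cam's argument to the event that a fixed copy of $Y$ is selected.

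- For Theorem 3.1, take Model A, embedding (I), and $r=\lfloor s/b\rfloor-2\ge s/(4\tau^2)$. By (8), the entry of $Y$ has absolute value at least $\delta/(L\tau)$.
- For Theorem 3.2, take Model B, embedding (II), and $r=s-b-1\ge s/2$. The entry of $Y$ has absolute value at least $q\rho_0^3\nu^{3/2}/(2b)\ge\delta^{3/2}/(L\tau^2)$. Combine this with (9).
- For Corollary 3.1, take Model A, embedding (II), and $r=s-b-1$. The entry of $Y$ has absolute value at least $\delta/(L\tau^2)$. Here $P_\emptyset\in\mathcal P$, and $P_J\in\mathcal P_{\rm ind}$ for every nonempty $J$. $\square$

### 4.7 Proof of the lower bound in Theorem 3.3

The term in $\log d$ follows from (9). For the other term, let $r\ge2$ be the largest power of two with $b(r+2)\le s$. Then $s_\tau/8\le r\le2s_\tau$ and $r\le s$. We use embedding (I), so $\rho=\rho_0$.

Let $\varepsilon_0$ be a small absolute constant, and set
$$m=4\log_2r,\qquad a=\varepsilon_0\sqrt{\frac r{nm}},\qquad \bar\omega=am.$$
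Since $s^2\log d\le n$, we have $r^2m\le6n$ and $\bar\omega\le3\varepsilon_0/\sqrt r$.

**The model.** Let $\mathbf 1,e_1,\dots,e_{r-1}\in\{\pm1\}^r$ be the rows of a Sylvester–Hadamard matrix, and let $\theta\in[-1/2,1/2]^{r-1}$. Draw $I$ uniformly from $\{1,\dots,r-1\}$, independently of $T$. Given $(T,I)$, let $\xi$ and $Y$ be independent signs with respective means
$$\sigma(T)\theta_I\qquad\text{and}\qquad h(T)=\sin\Big(\frac{\pi T}{2a}\Big)\mathbb 1_{|T|\le\bar\omega}.$$
Put
$$Z=\frac12\Big(\xi e_I+\frac{\sigma(T)}{\sqrt r}\mathbf 1\Big),\qquad U=(Y,Z).$$
The pair $(T,U)$ is symmetric. For each of the three values of $\sigma(T)$, consider the law that $U$ would have if $\xi$ and $Y$ were uniform. Its second moment matrix is at most the identity. Taking $\mathcal N$ to be four times the sum of these laws shows that the pair is admissible.

**Prescribing the boundary.** Given $\omega\in[-\bar\omega,\bar\omega]^{r-1}$, define $w_T$ and $\theta$ by
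$$w_T=\mu_0-\frac q{r-1}\sum_i\omega_i^2,\qquad (1-q)\theta_i+2q\omega_i=\frac{4(r-1)w_T}{\rho^2r}\,\omega_i.\tag{10}$$
Then $|\theta_i|\le L\bar\omega\le1/2$ when $\varepsilon_0$ is small.

Let $\chi=\operatorname{sign}(T+\xi\omega_I)$, which equals $\sigma(T)$ when $|T|>1/2$. Integration gives
$$\mathbb E[\chi T]=w_T,\qquad \mathbb E[\chi\sigma(T)]=1-q,\qquad \mathbb E[\chi\xi\mid I=i]=(1-q)\theta_i+2q\omega_i.$$
Consequently
$$w_Z:=\rho\,\mathbb E[\chi Z]=\frac{\rho(1-q)}{2\sqrt r}\mathbf 1+\frac{2w_T}{\rho r}\sum_i\omega_ie_i.\tag{11}$$
Let $w=(w_T,0,w_Z)$. Orthogonality of the rows gives
$$\langle w,X\rangle=w_T(T+\xi\omega_I)+\tfrac14\rho^2(1-q)\sigma(T),$$
and the sign of this expression is $\chi$. Thus $w$ is a fixed point of $\Gamma$ for the law of $(T,\rho Z)$. Also $\|w-v_0\|\le\rho/2+L\bar\omega\le\eta$. By Lemma 4.1(ii), $w$ is the optimal vector for that law.

Since $m$ is a multiple of $4$, identity (3) applies to $h$. The quantity $g$ of Lemma 4.1(iii), for $U''=Y$, is therefore
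$$g=-\frac{4\rho qa}{\pi(r-1)}\sum_i\Big(1-\cos\frac{\pi\omega_i}{2a}\Big).\tag{12}$$

**The two priors.** Under both priors, the $\omega_i/a$ are independent, and each is a sum of $m$ uniform signs conditioned on their product. The product is $+1$ under the first prior and $-1$ under the second. Any $m-1$ of the signs remain independent and uniform. Hence the two laws of $\omega_i$ have the same moments of every order less than $m$.

Under the first prior, $\omega_i\in4a\mathbb Z$, so $g=0$ and $v_Y=0$. Under the second, $\omega_i\in2a+4a\mathbb Z$, so $|v_Y|\ge|g|=8\rho qa/\pi$.

In both cases $\|v-w\|\le4|g|\le L\bar\omega$. By (11), every entry of $v_Z$ is at least
$$\frac{\rho(1-q)}{2\sqrt r}-L\bar\omega\ge\frac\rho{4\sqrt r}\ge\rho qa.$$
Thus $S_\beta=S^*$ for $\beta=\rho qa$ under both priors, and the supports differ exactly in the copies of $Y$.

**The priors cannot be distinguished.** It suffices to prove this when $(T,Y,I,\xi)$ is observed.

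By (10), $|\theta_i-A\omega_i|\le L\bar\omega^3$, where $0\le A\le L$ depends only on $r$. Replace $\theta$ by $A\omega$. The Kullback–Leibler divergence between the old and new sample laws is at most
$$Ln\bar\omega^6=L\varepsilon_0^6\,\frac{r^3m^3}{n^2}\le36L\varepsilon_0^6\,\frac mr\le72L\varepsilon_0^6.$$
By Pinsker's inequality, this replacement costs at most $1/10$ in total variation under each prior, when $\varepsilon_0$ is small.

After the replacement, condition on all the observations of $(T,Y,I)$, whose law does not depend on $\omega$. Let $n_i$ be the number of observations with $I=i$ and $\sigma(T)\ne0$. The signs $\sigma(T)\xi$ in different groups are independent, and the remaining signs $\xi$ are uniform. In group $i$, the density with respect to the uniform law is
$$x\longmapsto\sum_{E\subset\{1,\dots,n_i\}}\mathbb E\big[(A\omega_i)^{|E|}\big]\prod_{l\in E}x_l .$$
Terms with $|E|<m$ agree under the two priors. Moreover, $\mathbb E\binom{n_i}j\le(2n/r)^j/j!$. By Parseval's identity and the Cauchy–Schwarz inequality, the expected total variation distance for group $i$ is at most
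$$\Big(\sum_{j\ge m}\mathbb E\binom{n_i}{j}(A\bar\omega)^{2j}\Big)^{1/2}\le\Big(\sum_{j\ge m}\frac{(2A^2\varepsilon_0^2m)^j}{j!}\Big)^{1/2}\le\Big(\sum_{j\ge m}(2eA^2\varepsilon_0^2)^j\Big)^{1/2}.$$
If $2eA^2\varepsilon_0^2\le1/4$, this is at most $2^{1-m}=2r^{-4}$. The sum over the $r-1$ groups is then at most $1/8$.

The original mixtures are therefore at distance at most $1/8+2/10<1/3$. Le Cam's argument gives
$$\beta_{\rm ex}(\mathcal P)\ge\rho qa\ge\frac1L\sqrt{\frac{s_\tau}{n\log s_\tau}}.\qquad\square$$

### 4.8 Proof of Proposition 3.1

Take any of the finitely many distributions used above, with optimal codebook $(v,-v)$. Write $X=(X',X'')$, where $X''$ collects the irrelevant variables that are independent of all the others. On each of the two events $\{0<\pm\langle v,X\rangle\le t\}$, replace $X'$ by its conditional mean on that event.

For every $\mathbf c$, the function $x\mapsto\gamma(\mathbf c,x)-\gamma(\mathbf c^*,x)$ is a minimum of affine functions on each optimal cell, so it is concave there. By Jensen's inequality, applied conditionally on $X''$, the replacement does not decrease $R(\mathbf c)-R(\mathbf c^*)$. It therefore preserves $\mathbf c^*$ and Assumption 1. It also preserves Assumption 2 when that assumption holds.

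The new law gives no mass to a neighborhood of the boundary. Its total variation distance from the old law tends to zero with $t$. The bounds of $1/3$ in Sections 4.6 and 4.7 were strict, so they persist for small $t$. $\square$

## 5 Appendix

### 5.1 Proof of Proposition 4.1

In both cases $\mathbf c^*\in\mathcal C_\beta$. Since $\mathcal C_\beta$ is invariant under relabeling, we may fix the labeling of $\mathbf c^*$. Write $\Delta=\mathbf c-\mathbf c^*$, and for $r>0$ put
$$Z(r)=\sup_{\mathbf c\in\mathcal C_\beta,\ \|\Delta\|\le r}(P-P_n)\big(\gamma(\mathbf c,\cdot)-\gamma(\mathbf c^*,\cdot)\big).$$

We use Maurer's inequality [12]. For a $1$-Lipschitz function $\varphi$ on Euclidean $\mathbb R^k$, a class of $\mathbb R^k$-valued maps $F$, and independent Rademacher signs, it states that
$$\mathbb E\sup_F\sum_i\epsilon_i\varphi(F(x_i))\le\sqrt2\,\mathbb E\sup_F\sum_{i,j}\epsilon_{ij}F_j(x_i).$$
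Apply it after symmetrization, with $\varphi=\min$ and $F_j(x)=\|x-c_j\|^2$. Note that
$$\|x-c_j\|^2-\|x-c_j^*\|^2=\langle\Delta_j,\,c_j+c_j^*-2x\rangle.\tag{13}$$
We obtain
$$\mathbb EZ(r)\le L\,\mathbb E\sup_{\mathbf c}\sum_{j,p}|\Delta_j^{(p)}|\,\Xi_{jp},\qquad \Xi_{jp}=\frac1n\Big|\sum_i\epsilon_{ij}\Big|+\frac1n\Big|\sum_i\epsilon_{ij}X_i^{(p)}\Big|,$$
where $i$ ranges over the first part of the sample. We have $\mathbb E\Xi_{jp}^2\le4/n$ and $\mathbb E\max_{j,p}\Xi_{jp}\le K\lambda$.

For the variables in $S^*$, use the Cauchy–Schwarz inequality. For the others, the definition of $\mathcal C_\beta$ gives
$$\sum_{p\notin S^*}\|\Delta^{(p)}\|\le(\sqrt s\,r)\wedge(r^2/\beta),$$
with the convention $r^2/0=\infty$. Hence
$$\mathbb EZ(r)\le Kr\sqrt{s/n}+K\lambda\big[(\sqrt s\,r)\wedge(r^2/\beta)\big].$$
If $K_1$ is large, then in both cases $\mathbb EZ(r)\le r^2/(32\kappa^2)$ for all $r\ge r_0$.

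On $\mathcal C_\beta$ we have $\|\mathbf c-\mathbf c^*\|^2\le4k\tau^2$. Assumption 1 and $k\le\kappa$ then give $\ell(\mathbf c)\ge\|\mathbf c-\mathbf c^*\|^2/(4\kappa^2)$. Consequently, the event $r/2<\|\hat{\mathbf c}-\mathbf c^*\|\le r$ implies $Z(r)\ge r^2/(16\kappa^2)$.

By (13), the functions defining $Z(r)$ are bounded by $4\sqrt{2s}\,r$. The bounded differences inequality [4, Theorem 6.2] shows that, for $r\geq r_0$, this event has probability at most $\exp(-nr^2/(Ks))$. Sum over $r=2^ir_0$, $i\ge1$. Since $nr_0^2/s\ge K_1^2\log2$, the sum is at most $1/8$ when $K_1$ is large. $\square$

### 5.2 Proof of Lemma 4.1

In this proof, $L$ does not depend on $q$, $\eta$ or $\rho$. Write $c_j=(t_j,z_j)$, following the decomposition $X=(T,\rho U)$, and let
$$\mathcal B=\{\mathbf c:\|c_1-v_0\|\le\eta,\ \|c_2+v_0\|\le\eta\}.$$

**Codebooks in $\mathcal B$.** For $\mathbf c\in\mathcal B$ we have $1\le t_1-t_2\le2$. For $x=(t,\rho u)$,
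$$\|x-c_2\|^2-\|x-c_1\|^2=2(t_1-t_2)\big(t-\vartheta_{\mathbf c}(u)\big),$$
where
$$\vartheta_{\mathbf c}(u)=\alpha_{\mathbf c}+\rho\langle y_{\mathbf c},u\rangle,\qquad \alpha_{\mathbf c}=\frac{\|c_1\|^2-\|c_2\|^2}{2(t_1-t_2)},\qquad y_{\mathbf c}=\frac{z_2-z_1}{t_1-t_2}.$$
The map $\mathbf c\mapsto(\alpha_{\mathbf c},y_{\mathbf c})$ is $L$-Lipschitz on $\mathcal B$ and vanishes at $(v_0,-v_0)$. By Chebyshev's inequality, $\mathcal N(|\vartheta_{\mathbf c}|>1/2)\le L\eta^2$. In particular, both cells of $\mathbf c$ have mass at least $(1-q)/2-L\eta^2$.

For $\mathbf c,\mathbf c'\in\mathcal B$, expansion over the cells of $\mathbf c'$ gives
$$R(\mathbf c)-R(\mathbf c')=\sum_jP(W_j(\mathbf c'))\|c_j-c_j'\|^2-2\sum_j\big\langle c_j-c_j',P\big((x-c_j')\mathbb 1_{W_j(\mathbf c')}\big)\big\rangle-\mathcal E.$$
Here $\mathcal E$ is the expectation of $2(t_1-t_2)|T-\vartheta_{\mathbf c}(U)|$ on the event that $T$ lies between $\vartheta_{\mathbf c}(U)$ and $\vartheta_{\mathbf c'}(U)$.

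Let $\mathcal A=\{|\vartheta_{\mathbf c}|\vee|\vartheta_{\mathbf c'}|>1/2\}$. The law of $(T,U)$ is bounded by $f(t)\,dt\otimes\mathcal N$, so
$$\begin{aligned}\mathcal E&\le2\int(\vartheta_{\mathbf c}-\vartheta_{\mathbf c'})^2(q+\mathbb 1_{\mathcal A})\,d\mathcal N\\&\le L(q+\eta^2)(\alpha_{\mathbf c}-\alpha_{\mathbf c'})^2+L\rho^2\|y_{\mathbf c}-y_{\mathbf c'}\|^2\\&\le L(q+\eta^2+\rho^2)\sum_j\|c_j-c_j'\|^2.\end{aligned}$$
Fix $q$ and $\eta$ small enough. For every $\rho\le\eta$ we then have
$$R(\mathbf c)-R(\mathbf c')\ge\frac14\sum_j\|c_j-c_j'\|^2-2\sum_j\big\langle c_j-c_j',P\big((x-c_j')\mathbb 1_{W_j(\mathbf c')}\big)\big\rangle.\tag{14}$$

**Codebooks outside $\mathcal B$.** We first check that $(\mu_0,-\mu_0)$ is the only optimal codebook of $T$, up to relabeling. The boundary $t$ of an optimal codebook equals the average of the two conditional means. By symmetry, suppose $t\ge0$. If $t>1/2$, this average is at most $1/2$. If $0<t\le1/2$, it equals
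$$\frac{qt\,\mathbb E[T\mathbb 1_{T>t}]}{1/4-q^2t^2}\le2qt<t.$$
Thus $t=0$.

Put $\Phi(\mathbf c)=\mathbb E\min_j[(T-t_j)^2+\|z_j\|^2/2]$. This is a continuous function of the four real numbers $t_1,t_2,\|z_1\|,\|z_2\|$. Its minimum $\Phi^*$ is attained only at $(v_0,-v_0)$ and its relabeling. When a code point tends to infinity, its lower limit is at least $\mathbb ET^2>\Phi^*$. By compactness, there is an absolute $\phi_0>0$ such that $\Phi\ge\Phi^*+\phi_0$ outside $\mathcal B$ and its relabeling.

For $z\neq0$,
$$\|z\|^2-2\rho\langle z,U\rangle\ge\|z\|^2/2-2\rho^2\langle z/\|z\|,U\rangle^2.$$
Using this for both code points gives
$$R(\mathbf c)-R(v_0,-v_0)\ge\Phi(\mathbf c)-\Phi^*-120\rho^2.$$
Choose $\rho_0\le\eta$ with $120\rho_0^2\le\phi_0/2$. Then $\ell(\mathbf c)\ge\phi_0/2$ outside $\mathcal B$ and its relabeling.

**Proof of (i).** Every optimal codebook lies in $\mathcal B$ after relabeling. Take $\mathbf c'=\mathbf c^*$ in (14). The centroid condition removes the linear term, so $\ell(\mathbf c)\ge\|\mathbf c-\mathbf c^*\|^2/4$ on $\mathcal B$. This proves uniqueness and the growth inequality, with $\kappa_1=4\vee(2/\phi_0)$. By symmetry, $(-c_2^*,-c_1^*)$ is also optimal and lies in $\mathcal B$. Hence $\mathbf c^*=(v,-v)$.

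**Proof of (ii).** Take $\mathbf c=(v,-v)$ and $\mathbf c'=(w,-w)$ in (14). By symmetry,
$$P\big((x-w)\mathbb 1_{W_1(\mathbf c')}\big)=\tfrac12(\Gamma(w)-w),$$
and the second cell gives the opposite vector. Therefore
$$0\ge\tfrac12\|v-w\|^2-2\langle v-w,\Gamma(w)-w\rangle,$$
which proves (ii).

**Proof of (iii).** The centroid condition for $v'$ gives $\Gamma(v')-v'=(0,0,g)$. The upper bound follows from (ii), and the middle inequality holds because $v'_{U''}=0$.

For the lower bound, write $R(z)$ for $R(z,-z)$. Since $R(z)=\mathbb E\|X\|^2+\|z\|^2-2\mathbb E|\langle z,X\rangle|$, we have for all $z$ and $w$
$$R(z)\le R(w)+\|z-\Gamma(w)\|^2-\|w-\Gamma(w)\|^2.$$
Taking $w=v'$ and $z=\Gamma(v')$ gives $R(v)\le R(v')-\|g\|^2$. Next take $w=v$, and let $z$ be $v$ with its $U''$ block set to zero. As $v'$ is optimal among vectors vanishing on that block,
$$R(v')\le R(z)\le R(v)+\|v_{U''}\|^2.$$
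Together these inequalities give $\|g\|\le\|v_{U''}\|$. $\square$
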